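\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[hmargin=1in,vmargin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cU}{\mathcal U}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cT}{\mathcal T}
\newcommand{\indep}{\perp\!\!\!\perp}

\title{Blockwise identification of nonignorable missing data mechanisms without an ordering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model for nonignorable missing data can be assembled from separate assumptions on blocks of variables, each made conditionally on a statistic of the other blocks. Sadinle and Reiter showed that individually untestable assumptions remain jointly untestable when the blocks are ordered and the conditioning statistics have a prescribed nested form. We replace these requirements by a necessary and sufficient condition on the conditioning statistics. It admits non-nested conditioning, orders that vary with the data, and cyclic schemes that have no order at all. Assumptions need to be regular only for blocks that lie on a cycle. For categorical variables, we show that under this condition one rank equality decides whether the distribution of the study variables is identified. If the equality holds, a finite recursion computes that distribution. Otherwise identification fails at almost every full-data distribution, even when all selection odds ratios are known.
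\end{abstract}

\textit{Key words and phrases:} Compatibility; Identification; Missing not at random; Non-parametric saturated; Sensitivity analysis.

\section{Introduction}

Inference from incomplete data rests on assumptions about values that were never recorded \citep{Rubin76}. If these assumptions are to be varied in a sensitivity analysis, they should be compatible with every distribution of the observed data, so that changing them does not change the fit. They should also determine the distribution of the study variables. The non-parametric saturated (NPS) models of \citet{Robins97} meet both requirements. With many variables it is convenient to state one assumption for each block of variables, and the question is when such pieces can be put together.

\citet[Theorem 1]{SR18} gave a sufficient condition. The blocks are placed in a fixed order. The assumption for a block conditions on all earlier variables, on everything observed in later blocks, and on some earlier missingness indicators, with the proviso that an indicator dropped at one step never returns. Any blockwise saturated assumptions are then jointly compatible with any observed-data distribution.

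We let the assumption for each block condition on an arbitrary statistic of the other blocks, and we determine exactly which choices work. The condition, which we call \emph{separation}, is that any two ways of completing the same record differ in some block whose conditioning statistic is the same in both. Theorem~\ref{th:sat} shows, on general sample spaces, that separation is necessary and sufficient for all regular assumptions to be compatible with all observed-data distributions. It requires no regularity in the absence of cycles, and so contains the earlier theorem. Theorem~\ref{th:id} gives, for categorical variables and separating schemes, an exact criterion for identification of the distribution of the study variables. One consequence is that the nesting proviso plays no role in saturation but is necessary for identification.

Several other saturated classes are known. They include the itemwise conditionally independent nonresponse (ICIN) model \citep{Shpitser16,SR17}, donor-based restrictions and pattern graphs \citep{CS19,Chen22}, and sequential models that use auxiliary margins \citep{SR19}. Each concerns assumptions of a particular form. Exact characterizations are available for directed acyclic graphs. \citet{NBS20} characterized identification of the full-data distribution, and \citet{SF26} proved that, for finite alphabets, the permutation model of \citet{Robins97} is the only such graphical model that is saturated and identifies the distribution of the study variables. Those results concern graph factorizations, and do not address arbitrary blockwise assumptions or conditioning statistics.

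The combinatorial part of our construction is borrowed from another field. Systems of equations that are uniquely solvable for every choice of local maps were studied by \citet{Wits71}, and are called process functions in work on indefinite causal order \citep{BW16,BCRWZ19,BT20}. Within a single record, separation is the pairwise exclusivity condition by which \citet{D25,D26} characterize process functions. Lemma~\ref{lem:solve} and its converse are therefore known, and we include short proofs. What we add is their use for assumptions whose missing-data distributions depend on the unknown full-data distribution and are shared across records, together with the identification theory of Sections~\ref{ss:id} and~\ref{ss:SR}.

Section~\ref{s:back} sets up the notation and the classes of assumptions. Section~\ref{s:main} describes the construction and proves the results. Section~\ref{s:app} gives three examples, and Section~\ref{s:disc} discusses the scope of the theorems.

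\section{Notation and Background}\label{s:back}

\subsection{Notation}

The study variables form $K$ blocks, $X=(X_1,\dots,X_K)$. Each variable takes values in a standard Borel space with at least two points. The vector $M_k$ holds the missingness indicators of block $k$, with $1$ meaning missing. We put $Z_k=(X_k,M_k)$ and $Z=(Z_1,\dots,Z_K)$, and write $Z_{-k}$ for $Z$ without block $k$. As in \citet{SR18}, the materialized vectors $X_k^*$ and $X^*$ are obtained by replacing each missing value with the symbol $*$. The sample spaces of $Z_k$, $Z$, $X_k^*$ and $X^*$ are $\cZ_k$, $\cZ$, $\cX_k^*$ and $\cX^*$.

A \emph{full-data distribution} $P$ is a distribution of $Z$, and an \emph{observed-data distribution} $f$ is a distribution of $X^*$. We say that $P$ \emph{reproduces} $f$ if $X^*\sim f$ under $P$. A value $o=(o_1,\dots,o_K)$ of $X^*$ is a \emph{record}, and $z^*$ is the record produced by $z\in\cZ$. The sets of \emph{completions} are
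\[
F(o_k)=\{z_k\in\cZ_k: z_k^*=o_k\},\qquad F(o)=F(o_1)\times\dots\times F(o_K).
\]

A \emph{conditioning scheme} is a list of statistics $V_1,\dots,V_K$, where $V_k$ is a Borel function of $Z_{-k}$ with values in a standard Borel space $\cV_k$. Its \emph{dependence graph} has an arrow $j\to k$ if $V_k$ can be changed by altering only the missing values in block $j$. That is, $V_k(z)\ne V_k(z')$ for two completions $z,z'$ of one record with $z_{-j}=z'_{-j}$.

A \emph{kernel} for block $k$ is a Markov kernel $e_k(\cdot\mid o_k,v)$ concentrated on $F(o_k)$. Every distribution of $(Z_k,V_k)$ factors as $G\otimes e_k$, where $G$ is the distribution of $(X_k^*,V_k)$ and the kernel $e_k$ is the missing-data distribution. We use the total variation distance $\|Q-Q'\|=\sup_B|Q(B)-Q'(B)|$ for distributions, and its supremum over $(o_k,v)$ for kernels.

When all variables are categorical, with finitely many levels, we take $\cV_k$ to be the range of $V_k$. A \emph{cell} $c=(k,o_k,v)$ then labels the nonempty event $\{X_k^*=o_k,V_k=v\}$, which we also denote by $c$. It is \emph{complete} if $o_k$ has no missing entry, and \emph{incomplete} otherwise. For an incomplete cell and $y=(x_k,m_k)\in F(o_k)$ we write
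\[
e_c(y)=e_k(y\mid o_k,v),\qquad c_y=\{Z_k=y,V_k=v\},\qquad d(c,y)=\{X_k^*=x_k,V_k=v\}.
\]
Thus $d(c,y)$ is the complete cell in which the values proposed by $y$ are observed. A distribution on a finite set is \emph{positive} if every point has positive probability.

\subsection{Saturated Blockwise Assumptions}

\begin{definition}[Assumption]
An assumption $A_k$ for block $k$ is a set of distributions on $\cZ_k\times\cV_k$. A full-data distribution \emph{encodes} $A_k$ if its implied distribution of $(Z_k,V_k)$ belongs to $A_k$. The assumption is \emph{saturated} if for every distribution $G$ on $\cX_k^*\times\cV_k$ there is a kernel $e_k$ with $G\otimes e_k\in A_k$.
\end{definition}

Theorem 1 of \citet{SR18}, which is stated for densities, concerns the schemes
\begin{equation}\label{eq:SR}
V_k=(X_{<k},\,M_{R_{k-1}},\,X^*_{>k}),\qquad R_0=\emptyset,\quad R_k\subseteq R_{k-1}\cup\{\text{variables of block }k\}.
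\end{equation}
It says that, for saturated $A_1,\dots,A_K$, every $f$ is reproduced by a full-data distribution that encodes all the assumptions. Choosing one such distribution for each $f$ gives an NPS class.

When the dependence graph has cycles we will need a fixed-point argument, and with it a form of continuity.

\begin{definition}[Regularity]
An assumption $A_k$ is \emph{regular} if it is closed and there is a compact convex set $\cE_k$ of kernels with the following property. For each $\epsilon>0$ there is a continuous map $G\mapsto e_k^\epsilon[G]\in\cE_k$ such that $G\otimes e_k^\epsilon[G]$ is within distance $\epsilon$ of $A_k$ for every $G$.
\end{definition}

Letting $\epsilon\to0$ along a subsequence shows that regular assumptions are saturated. On any sample space, a \emph{fixed-kernel assumption}, which prescribes $e_k$ and leaves $G$ free, is regular.

For categorical variables regularity is mild. Take any recipe $G\mapsto e_k[G]$ that is continuous on positive $G$, and let $A_k$ be the closure of the set of resulting distributions $G\otimes e_k[G]$. The closure adds no member whose margin $G$ is positive. This assumption is regular: let $\cE_k$ contain all kernels and put $e_k^\epsilon[G]=e_k[(1-\epsilon)G+\epsilon G_0]$ for $\epsilon<1$, with $G_0$ uniform. By compactness, the recipe is automatically continuous if it comes from a closed assumption with exactly one member for each positive $G$. This covers the conditional versions of missingness at random (MAR; \citealp{Gill97}) and of ICIN.

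It also covers the \emph{selection-odds assumptions}
\begin{equation}\label{eq:odds}
e_c(y)\ \propto\ \tau_c(y)\,P\{d(c,y)\},\qquad y\in F(o_k),
\end{equation}
where the analyst specifies positive numbers $\tau_c(y)$ for each incomplete cell. With $\tau\equiv1$ this is the complete-case missing-variable restriction of \citet{Little93}, applied given $V_k$. For a block with one variable, \eqref{eq:odds} fixes the odds ratios between $X_k$ and $M_k$ given $V_k$, as in the sensitivity analyses of \citet{RRS00}, and $\tau\equiv1$ means $X_k\indep M_k\mid V_k$. Every positive $P$ satisfies \eqref{eq:odds} for a $\tau$ that is unique up to scale within each cell.

\section{Order-Free Identification Strategy}\label{s:main}

\begin{definition}[Separation]
Block $k$ \emph{separates} $z$ and $z'$ if $z_k\ne z_k'$ and $V_k(z)=V_k(z')$. A scheme is \emph{separating} if any two distinct completions of the same record are separated by some block.
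\end{definition}

A scheme with an acyclic dependence graph is separating: number the blocks so that arrows point forward, and take the first block in which the completions differ. This applies to \eqref{eq:SR}, whether or not the sets $R_k$ are nested. Section~\ref{s:app} gives separating schemes with cycles.

\subsection{Description}\label{ss:desc}

Suppose the scheme is separating. The construction has three steps.

\emph{Step 1.} We complete a single record by filling in all blocks simultaneously. The following lemma, known for process functions \citep{BT20,D25}, shows that this is possible.

\begin{lemma}\label{lem:solve}
Fix a record $o$, a set of blocks $I$, values $z_j\in F(o_j)$ for $j\notin I$, and maps $a_k:\cV_k\to F(o_k)$ for $k\in I$. The equations
\begin{equation}\label{eq:system}
z_k=a_k\{V_k(z)\},\qquad k\in I,
\end{equation}
have exactly one solution. Moreover, if $k\in I$ and $\zeta_k(y)$ solves the equations in $I\setminus\{k\}$ with $z_k=y$, then $V_k\{\zeta_k(y)\}$ is the same for all $y\in F(o_k)$.
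\end{lemma}

\begin{proof}
A block cannot separate two points if it is held fixed, or if its equation holds at both points. Hence there is at most one solution. For existence we use induction on $|I|$, the case $I=\emptyset$ being trivial. For $k\in I$, the points $\zeta_k(y)$ exist by induction. If $y\neq y'$, only block $k$ can separate $\zeta_k(y)$ and $\zeta_k(y')$. Thus $V_k\{\zeta_k(y)\}$ has a constant value $v$, and $\zeta_k\{a_k(v)\}$ solves \eqref{eq:system}.
\end{proof}

\emph{Step 2.} We randomize the maps. Given kernels $e=(e_1,\dots,e_K)$, choose Borel functions $a_k(o_k,v,u)\in F(o_k)$ that have distribution $e_k(\cdot\mid o_k,v)$ when $u$ is uniform on $[0,1]$ \citep[Lemma 3.22]{Kall02}. Draw $X^*\sim f$ and uniform variables $U_1,\dots,U_K$, all independently. Let $Z$ be the completion of $X^*$ that solves
\[
Z_k=a_k\{X_k^*,V_k(Z),U_k\},\qquad k=1,\dots,K.
\]
The solution is a Borel function of $(X^*,U)$, because a map between standard Borel spaces with a Borel graph is Borel \citep[Theorem 14.12]{Kech95}. The same holds for the partial solutions $\zeta_k$. We write $P_{f,e}$ for the distribution of $Z$, and $G_k(e)$ for the distribution of $(X_k^*,V_k)$ under it.

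\begin{lemma}\label{lem:law}
For a separating scheme, the following hold.
\begin{enumerate}
\item[(i)] $P_{f,e}$ reproduces $f$, and under it $(Z_k,V_k)\sim G_k(e)\otimes e_k$.
\item[(ii)] $G_k(e)$ depends only on $f$ and on the kernels of those blocks $j\ne k$ that have a directed path to $k$.
\item[(iii)] $\|P_{f,e}-P_{f,e'}\|\le\sum_k\|e_k-e_k'\|$. In particular, $P_{f,e}$ does not depend on the choice of the functions $a_k$.
\item[(iv)] Fix a $\sigma$-finite measure for each study variable. If $f$ and the kernels have densities with respect to the corresponding product measures, then $P_{f,e}$ has density
\begin{equation}\label{eq:product}
f(z^*)\prod_{k=1}^K e_k\{z_k\mid z_k^*,V_k(z)\}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:solve}, the map $\zeta_k$ and the value $V_k=V_k(Z)$ are functions of $(X^*,U_{-k})$ that do not involve $a_k$. Also $Z=\zeta_k\{a_k(X_k^*,V_k,U_k)\}$. Integrating over $U_k$ gives, for bounded Borel $h$,
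\begin{equation}\label{eq:one}
E\,h(Z)=E\int h\{\zeta_k(y)\}\,e_k(dy\mid X_k^*,V_k).
\end{equation}
Since $V_k\{\zeta_k(y)\}=V_k$, this proves (i) and shows that $G_k(e)$ does not depend on $e_k$. Changing one kernel at a time in \eqref{eq:one} proves (iii).

To finish (ii), let $I$ consist of $k$ and the blocks with a directed path to $k$. For $l\in I$, the restriction of $V_l$ to $F(o)$ depends only on the blocks in $I$. By the uniqueness in Lemma~\ref{lem:solve}, these blocks, and hence $V_k$, are determined by $X^*$ and the equations indexed by $I$.

For (iv), we may replace the dominating measures by equivalent probability measures. If every kernel has density $1$, the functions $a_k$ can be taken free of $v$, and \eqref{eq:product} is immediate. By \eqref{eq:one}, replacing the density $1$ in block $k$ by $e_k$ multiplies the density of $Z$ by $e_k\{z_k\mid z_k^*,V_k(z)\}$, whatever the other kernels are. Doing this for each block gives \eqref{eq:product}.
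\end{proof}

\emph{Step 3.} We choose the kernels. By Lemma~\ref{lem:law}(i), $P_{f,e}$ encodes all the assumptions exactly when
\begin{equation}\label{eq:fix}
G_k(e)\otimes e_k\in A_k,\qquad k=1,\dots,K.
\end{equation}
These conditions are coupled, since $G_k(e)$ depends on the kernels of other blocks. We solve them in the next subsection.

\begin{remark}
Expression \eqref{eq:product} need not be a chain-rule factorization in any order of the blocks. That such a product nevertheless sums to one is, in the finite case, the logical consistency property of \citet{BW16}.
\end{remark}

\subsection{Non-Parametric Saturation}

\begin{theorem}\label{th:sat}
Let $V_1,\dots,V_K$ be a conditioning scheme.
\begin{enumerate}
\item[(a)] Suppose the scheme is separating. Let $A_1,\dots,A_K$ be saturated assumptions, with $A_k$ regular whenever $k$ lies on a directed cycle of the dependence graph. Then every observed-data distribution is reproduced by a full-data distribution that encodes $A_1,\dots,A_K$.
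\item[(b)] Suppose the scheme is not separating. Then there are fixed-kernel assumptions and a record $o$ such that $P(X^*=o)\le1/2$ for every $P$ that encodes them. For categorical variables the kernels can be taken positive.
\end{enumerate}
Hence all regular assumptions are jointly compatible with all observed-data distributions if and only if the scheme is separating.
\end{theorem}

\begin{proof}
(a) Order the strongly connected components of the dependence graph so that arrows between components point forward. We solve \eqref{eq:fix} one component at a time, giving arbitrary provisional values to the kernels of later components. By Lemma~\ref{lem:law}(ii), changing those kernels does not disturb a condition that has already been met.

If the component is a single block $k$, then $G_k(e)$ is determined by the kernels already chosen. Saturation of $A_k$ supplies $e_k$.

If the component $I$ has several blocks, all their assumptions are regular. For $\epsilon>0$ consider the map
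\[
(e_k)_{k\in I}\ \longmapsto\ \big(e_k^\epsilon[G_k(e)]\big)_{k\in I}
\]
from $\prod_{k\in I}\cE_k$ to itself. It is continuous by Lemma~\ref{lem:law}(iii), and its domain is a compact convex subset of a normed space. By Schauder's theorem it has a fixed point. At this fixed point the distribution of $(Z_k,V_k)$ is within $\epsilon$ of $A_k$ for every $k\in I$. Let $\epsilon\to0$ along a sequence for which the fixed points converge. By Lemma~\ref{lem:law}(iii) and the closedness of $A_k$, the limit satisfies \eqref{eq:fix} for $k\in I$. After the last component, $P_{f,e}$ is the required distribution.

(b) Let $z\ne z'$ be completions of a record $o$ that no block separates, and put $B=\prod_k\{z_k,z_k'\}$. We first find maps for which \eqref{eq:system} has no solution, as in \citet{BCRWZ19} and \citet{BT20}. Choose maps $a_k:V_k(B)\to\{z_k,z_k'\}$ independently and uniformly at random. Each point of $B$ solves all $K$ equations with probability $1/|B|$, so the expected number of solutions in $B$ is one. Since no block separates $z$ and $z'$, some choice of maps has both as solutions. Some other choice therefore has no solution in $B$. Extend these maps by setting $a_k(v)=z_k$ for $v\notin V_k(B)$. Any solution in $F(o)$ would lie in $B$, so there is none.

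Now take any kernels with $e_k(\{a_k(v)\}\mid o_k,v)\ge1-1/(2K)$ for all $v$. In the categorical case they can be positive. If $P$ encodes the corresponding fixed-kernel assumptions, then
\[
P(X^*=o)\le\sum_{k=1}^K P\{X_k^*=o_k,\ Z_k\ne a_k(V_k)\}\le\frac12 .\qedhere
\]
\end{proof}

\begin{remark}
For an acyclic graph, the proof of (a) invokes $A_k$ only at the single distribution $G_k(e)$. For the schemes \eqref{eq:SR}, Lemma~\ref{lem:law}(iv) shows that this distribution has a density when $f$ and the earlier kernels do. It therefore suffices that $A_k$ turn densities into densities, which recovers Theorem 1 of \citet{SR18} as stated there.
\end{remark}

A closed assumption can hold vacuously when some complete cells have probability zero. For the usual assumptions, our construction does not degenerate in this way.

\begin{proposition}\label{prop:pos}
In Theorem~\ref{th:sat}(a), let the variables be categorical and let $f$ be positive. Suppose that each $Q\in A_k$ has the following property: if an incomplete cell $c=(k,o_k,v)$ and all complete cells $(k,x_k,v)$ have positive probability, then $Q(c_y)>0$ for all $y\in F(o_k)$. Then the distribution $P_{f,e}$ constructed in the proof is positive.
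\end{proposition}

\begin{proof}
Make $e_c$ uniform on every cell of probability zero. This leaves \eqref{eq:product} unchanged on its support. Since the total mass is still one, $P_{f,e}$ is unchanged.

Suppose that some point has probability zero, and choose such a point $z$ with the fewest missing entries. By \eqref{eq:product}, $e_c(z_k)=0$ for some cell $c=(k,z_k^*,V_k(z))$. This cell must be incomplete and have positive probability. Replacing $z_k$ by any fully observed value keeps $V_k$ fixed and gives a point with fewer missing entries, hence with positive probability. All complete cells with this value of $V_k$ thus have positive probability. The hypothesis gives $e_c(z_k)>0$, a contradiction.
\end{proof}

Conditional MAR and the selection-odds assumptions have the required property. In both cases $e_c(y)$ is proportional to a quantity that is positive when the complete cells are, namely $Q(X_k=x_k,V_k=v)$ and $\tau_c(y)Q\{d(c,y)\}$, respectively.

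\subsection{Identification of the Distribution of the Study Variables}\label{ss:id}

Theorem~\ref{th:sat} produces one full-data distribution. Others may encode the same assumptions and reproduce the same $f$, and we now determine when they must all agree on the distribution of $X$. For the rest of Section~\ref{s:main} the variables are categorical.

Call an assumption \emph{hierarchical} if, for each incomplete cell $c=(k,o_k,v)$, it prescribes a positive $e_c$ as a function of $P(c)$ and of the probabilities of the cells $(k,o_k',v)$ in which $o_k'$ has fewer missing entries than $o_k$. The function is defined for positive arguments and need not be continuous. Selection-odds assumptions are hierarchical. For a block with one variable, so is every recipe that acts separately for each value of $V_k$ and preserves positivity.

Let $\cW\subseteq\mathbb R^{\cZ}$ be the linear span of the functions of $X^*$, the functions of $X$, and the functions of $(Z_k,V_k)$ for $k=1,\dots,K$. Its dimension is the rank of a zero--one matrix that depends only on the scheme. We compare it with
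\[
n=|\cX^*|+\sum_{k=1}^K|\cV_k|\,\big(|\cZ_k|-|\cX_k^*|\big),
\]
the number of observed-data probabilities plus the number of free parameters in the kernels. Parameter counts have been used to study particular missing data models \citep{Shpitser16,NB23}. For separating schemes this count gives an exact criterion.

\begin{theorem}\label{th:id}
For a separating scheme, $\dim\cW\ge n$.
\begin{enumerate}
\item[(a)] If $\dim\cW=n$, then for all hierarchical assumptions and every positive $f$ there is a positive full-data distribution that encodes the assumptions and reproduces $f$. All such distributions agree on the distribution of $X$ and of each $(Z_k,V_k)$, and these are computed by a finite recursion over the cells.
\item[(b)] If $\dim\cW>n$, then for Lebesgue-almost every positive $P$ there are positive distributions arbitrarily close to $P$ that have the same observed-data distribution, satisfy the same selection-odds assumptions, and have a different distribution of $X$.
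\end{enumerate}
\end{theorem}

\begin{proof}
Let $\cL$ be the space of functions of $X^*$. For an incomplete cell $c$, let $\cU_c$ be the span of the indicators $1_{c_y}$. We identify $u=\sum_y u(y)1_{c_y}$ with its vector of coefficients, and write $\langle u,e_c\rangle=\sum_yu(y)e_c(y)$. If $P$ has kernels $e$, then
\begin{equation}\label{eq:mean}
E_P\,u=P(c)\,\langle u,e_c\rangle,\qquad u\in\cU_c .
\end{equation}
For positive $e$, define
\[
\cU_c(e)=\{u\in\cU_c:\langle u,e_c\rangle=0\},\qquad \cW(e)=\cL+\sum_c\cU_c(e)\subseteq\cW .
\]
Here and below, sums over cells run over the incomplete ones.

This sum of subspaces is direct. Indeed, suppose $\ell+\sum_cu_c=0$ with $\ell\in\cL$ and $u_c\in\cU_c(e)$. Taking expectations under $P_{f,e}$ for every $f$ gives $\ell=0$. Next let $f$ be positive, and let $e'$ be positive and differ from $e$ only at $c$. Taking expectations under $P_{f,e'}$ gives $\langle u_c,e_c'\rangle=0$. Since $e'_c$ is arbitrary, $u_c=0$. Adding dimensions, we obtain $\dim\cW(e)=n$, and so $\dim\cW\ge n$.

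\medskip
\emph{Proof of (a).} Let $e^0$ be the uniform kernels. Since $\cW=\cW(e^0)$, the indicator of every cell $c$, complete or not, has a unique expansion $1_c=\ell_c+\sum_bu_{cb}$ with $\ell_c\in\cL$ and $u_{cb}\in\cU_b(e^0)$. By \eqref{eq:mean}, any $P$ that reproduces $f$ and has kernels $e$ satisfies
\begin{equation}\label{eq:rec}
P(c)=E_f\,\ell_c+\sum_bP(b)\,\langle u_{cb},e_b\rangle .
\end{equation}
Say that $b$ \emph{feeds} $c$ if $u_{cb}\ne0$. We establish two properties of this relation.

First, it has no cycles. Otherwise take a shortest cycle $c_1,\dots,c_r$, with $r\ge1$, in which $c_i$ feeds $c_{i+1}$ and indices are read modulo $r$. By minimality there are no other feeding relations among these cells. Put $u_i=u_{c_{i+1}c_i}$, whose entries sum to zero. For small $t$ define positive kernels by
\[
e_{c_i}=e^0_{c_i}+t\,u_i/\langle u_i,u_i\rangle,\qquad i=1,\dots,r,
\]
and $e_b=e_b^0$ for the remaining cells. Fix a positive $f$. By \eqref{eq:product}, $p_i(t)=P_{f,e}(c_i)$ is a polynomial with $p_i(0)>0$. Equation \eqref{eq:rec} becomes $p_{i+1}(t)=p_{i+1}(0)+t\,p_i(t)$. The degree therefore increases by one at every step around the cycle, which is impossible.

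Second, define the \emph{height} of a cell as the largest number of missing entries among its points. If $b$ feeds $c$, the height of $b$ is at most that of $c$. To see this, it suffices to show that every set $F(o)$ that meets $b$ also meets $c$. Suppose that $F(o)$ meets $b$ but not $c$, and let $f$ be the point mass at $o$. Then $P_{f,e}(c)=0$ and $P_{f,e}(b)>0$ for all positive $e$. Taking $e=e^0$ in \eqref{eq:rec} gives $E_f\ell_c=0$. Varying $e_b$ alone then gives $\langle u_{cb},e_b\rangle=0$ for all positive $e_b$, so $b$ does not feed $c$.

We can therefore list the cells by nondecreasing height so that each comes after all the cells that feed it. A cell $(k,o_k,v)$ is the product set $F(o_k)\times\{z_{-k}:V_k=v\}$. Hence the other cells on which a hierarchical assumption bases $e_c$ have strictly smaller height than $c$, and they also come earlier. Going down the list, \eqref{eq:rec} determines $P(c)$, and then, if $c$ is incomplete, the assumption determines $e_c$. Any two positive solutions thus share all cell probabilities and kernels. By \eqref{eq:mean} they give the same expectation to every element of $\cW(e^0)=\cW$, which proves the uniqueness claims.

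For existence, run the same recursion starting from $f$. By induction and \eqref{eq:rec}, the number it assigns to $c$ equals $P_{f,e}(c)$ for every positive $e$ that agrees with the vectors $e_b$ computed before $c$. That number is positive, so the recursion can continue. At its end, $P_{f,e}$ encodes the assumptions.

\medskip
\emph{Proof of (b).} Regard $P$ as a point of the open positive orthant of $\mathbb R^{\cZ}$, and put
\[
\theta_{cy}=P(c_y)/P\{d(c,y)\}.
\]
Let $\Phi(P)\in\mathbb R^n$ list the numbers $P(X^*=o)$ and the contrasts $\log\theta_{cy}-\log\theta_{cy_0}$, where $y_0$ is a reference completion for each incomplete cell. Two distributions have the same $\Phi$ exactly when they have the same observed-data distribution and satisfy the same selection-odds assumptions.

Let $e$ be the kernels of $P$. The gradient of $P(B)$ is $1_B$, so the gradients of the contrasts for $c$ span the functions
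\[
\sum_y\beta_y\left[\frac{1_{c_y}}{P(c_y)}-\frac{1_{d(c,y)}}{P\{d(c,y)\}}\right],\qquad\sum_y\beta_y=0 .
\]
Substituting $u_c(y)=\beta_y/P(c_y)$, we find that the $n$ gradients of $\Phi$ span
\[
\cT(P)=\{w-D_Pw:\ w\in\cW(e)\},\qquad
D_P\Big(\ell+\sum_cu_c\Big)=\sum_c\sum_yu_c(y)\,\theta_{cy}\,1_{d(c,y)} .
\]
The linear map $D_P$ is well defined because the sum defining $\cW(e)$ is direct.

Suppose that, at some positive distribution, these $n$ gradients and some function $h$ of $X$ are linearly independent. The relevant minor is a rational function of $P$, so they are independent at almost every positive distribution. At each such point the map $P\mapsto(\Phi(P),\sum_zh(z)P(z))$ is a submersion. Its last coordinate can thus be varied locally while $\Phi$, and with it the total mass, stays fixed. This is the conclusion of (b).

It remains to consider the case in which
\begin{equation}\label{eq:H}
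\cT(P)\text{ contains every function of $X$ whenever }\dim\cT(P)=n .
\end{equation}
We show in three stages that \eqref{eq:H} forces $\dim\cW=n$, contrary to the hypothesis of (b).

\emph{Functions of $X$ lie in $\cW(e)$ for every positive $e$.} Fix positive $f$ and $e$, and a block $k$. Put $\epsilon_k=\epsilon$ and $\epsilon_j=\epsilon^2$ for $j\ne k$. Let $f^\epsilon(o)$ be proportional to $f(o)\prod\epsilon_j$, the product running over the blocks that are incomplete in $o$, and let $P^\epsilon=P_{f^\epsilon,e}$. This distribution has kernels $e$.

For a cell $c$ of block $j$, the points of $c_y$ and $d(c,y)$ can be paired by their common value of $z_{-j}$. By \eqref{eq:product}, the ratio of the probabilities in each pair is $\epsilon_j$ times a positive constant. Hence $\theta_{cy}/\epsilon_j$ is bounded away from zero and infinity under $P^\epsilon$, and $D_{P^\epsilon}\to0$ as $\epsilon\to0$. In particular, $\dim\cT(P^\epsilon)=n$ for small $\epsilon$. By \eqref{eq:H}, any function $h$ of $X$ can be written as $h=w_\epsilon-D_{P^\epsilon}w_\epsilon$ with $w_\epsilon\in\cW(e)$. Since $D_{P^\epsilon}\to0$, the $w_\epsilon$ are bounded and converge to $h$. Consequently
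\begin{equation}\label{eq:lim}
h\in\cW(e),\qquad D_{P^\epsilon}w_\epsilon=w_\epsilon-h\in\cW(e).
\end{equation}

\emph{Indicators of incomplete cells lie in $\cW(e)$.} Take $h=\phi(X_k)$, regard $\phi$ also as a function of $y=(x_k,m_k)$, and expand $h=\ell^e+\sum_bu_b^e$ in $\cW(e)$. Let $c$ be an incomplete cell of block $k$, and let $e'$ be positive and differ from $e$ only at $c$. Passing from $P_{f,e}$ to $P_{f,e'}$ leaves the cell probabilities of block $k$ unchanged, by Lemma~\ref{lem:law}(ii). It therefore changes the mean of $h$ by $P_{f,e}(c)\langle\phi,e_c'-e_c\rangle$. By \eqref{eq:mean}, the change also equals $P_{f,e}(c)\langle u_c^e,e_c'\rangle$. As $e'_c$ is arbitrary,
\begin{equation}\label{eq:comp}
u_c^e(y)=\phi(y)-\langle\phi,e_c\rangle .
\end{equation}
Subtracting the expansions of $h$ in $\cW(e)$ and $\cW(e')$ now gives
\[
\langle\phi,e_c'-e_c\rangle\,1_c=u_c^e-u_c^{e'}\in\cL+\sum_{b\ne c}\cU_b(e).
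\]
We can choose $\phi$ and $e'_c$ so that the coefficient is nonzero, and so $1_c\in\cW(e)$. Thus $\cW(e)$ equals $\cW_0=\cL+\sum_c\cU_c$, a space that does not depend on $e$.

\emph{Indicators of complete cells lie in $\cW_0$.} For an incomplete cell $c$ of block $k$, let
\[
r_{cy}=\lim_{\epsilon\to0}\frac{P^\epsilon(c)}{\epsilon\,P^\epsilon\{d(c,y)\}} .
\]
The ratio equals $\theta_{cy}/\{\epsilon\,e_c(y)\}$. It is rational in $\epsilon$ and bounded away from zero and infinity, so the limit exists and is positive. By Lemma~\ref{lem:law}(ii), it does not depend on $e_k$.

Take $h=\phi(X_k)$ in \eqref{eq:lim}, divide $D_{P^\epsilon}w_\epsilon$ by $\epsilon$, and let $\epsilon\to0$. The terms from other blocks vanish, and \eqref{eq:comp} gives
\[
\sum_{c\text{ of block }k}\ \sum_y\{\phi(y)-\langle\phi,e_c\rangle\}\,e_c(y)\,r_{cy}\,1_{d(c,y)}\in\cW_0 .
\]
Neither $r_{cy}$ nor $\cW_0$ depends on $e_k$, so by continuity this holds for all kernels $e_k$, positive or not. In one cell $c$ put mass $1/2$ on each of two completions $y\ne y'$, and in all other cells of the block use point masses, whose terms are zero. Choosing $\phi(y)\ne\phi(y')$, we obtain
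\[
r_{cy}1_{d(c,y)}-r_{cy'}1_{d(c,y')}\in\cW_0 .
\]
This holds for every positive $f$. Writing $y=(x_k,m_k)$, double $f$ on the records with $o_k=x_k$ and renormalize. By \eqref{eq:product}, this halves $r_{cy}$ and leaves $r_{cy'}$ unchanged. Subtracting the two relations gives $1_{d(c,y)}\in\cW_0$. Every complete cell has the form $d(c,y)$, with $c$ a cell in which the whole block is missing.

The space $\cW_0$ therefore contains all functions of $X^*$, of $X$ and of each $(Z_k,V_k)$. Hence $\cW=\cW_0=\cW(e)$, which has dimension $n$.
\end{proof}

\begin{remark}\label{rem:full}
If a separating scheme has $n=|\cZ|$, then $\cW=\mathbb R^{\cZ}$ and the rank equality holds. The proof of (a) then shows that the positive full-data distribution is itself unique.
\end{remark}

\subsection{Connection with the Schemes of Sadinle and Reiter}\label{ss:SR}

Call a scheme a \emph{coordinate scheme} if, for each variable outside block $k$, the statistic $V_k$ lists one of five things: nothing, the missingness indicator, the materialized variable, the value, or both the value and the indicator. For these schemes the two criteria become explicit.

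\begin{corollary}\label{cor:coord}
A coordinate scheme is separating if and only if its dependence graph is acyclic. It is separating with $\dim\cW=n$ if and only if it has the form \eqref{eq:SR} for some numbering of the blocks.
\end{corollary}

\begin{proof}
We have seen that acyclic schemes are separating. Given a directed cycle, take two completions of the fully missing record that differ in every variable of the blocks on the cycle, and agree elsewhere. They have different values of $V_k$ for every $k$ on the cycle, so no block separates them.

Now let the graph be acyclic, with arrows pointing forward. For a variable $Y$ with indicator $N$ and reference level $a_0$, the functions
\[
1,\qquad N,\qquad(1-N)1_{\{Y=a\}},\qquad1_{\{Y=a\}}\qquad(a\ne a_0)
\]
form a basis for the functions of $(Y,N)$. Call those of the last kind \emph{hidden}. The other three kinds span the functions of the materialized variable. More generally, each of the five options corresponds to the span of a subset of this basis.

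The products with one factor per variable form a basis of $\mathbb R^{\cZ}$, and each space in the definition of $\cW$ is spanned by the products it contains. Define the \emph{level} of a product as the last block in which it has a hidden factor, or $0$ if it has none. There are $|\cX^*|$ products of level $0$, all in $\cW$. The products that are functions of $(Z_k,V_k)$ have level at most $k$, and exactly $|\cV_k|(|\cZ_k|-|\cX_k^*|)$ of them have level $k$. These counts add up to $n$. Thus $\dim\cW=n$ if and only if every product of level $k\geq1$ that is a function of $X$, or of some $(Z_l,V_l)$, is a function of $(Z_k,V_k)$.

Suppose that this holds, and let $\eta_k$ be a hidden factor from block $k$. Multiplying $\eta_k$ by a hidden factor of an earlier variable gives a function of $X$ of level $k$. So $V_k$ lists $X_{<k}$, for every $k$, and $\eta_k$ is a function of $V_l$ for all $l>k$. Multiplying $\eta_k$ by a factor of the third kind from block $l>k$ gives a function of $(Z_l,V_l)$ of level $k$. So $V_k$ lists $X^*_{>k}$, and by acyclicity it lists nothing more about later blocks. Finally, suppose $V_{k+1}$ lists the indicator $N$ of a variable that precedes block $k$. Then $N\eta_k$ is a function of $V_{k+1}$ of level $k$, so $V_k$ also lists $N$. These three conclusions are \eqref{eq:SR}.

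Conversely, assume \eqref{eq:SR}, and take a product of level $k$ that is a function of $X$ or of $(Z_l,V_l)$, where necessarily $l\ge k$. Its factors after block $k$ are not hidden, so they are functions of $X^*_{>k}$. Its factors before block $k$ are functions of $(X_{<k},M_{R_{k-1}})$, by the nesting of the sets $R_j$. The product is therefore a function of $(Z_k,V_k)$.
\end{proof}

\section{Applications}\label{s:app}

In the following examples each block consists of one variable.

\subsection{A Saturated Model with No Order}

\begin{example}\label{ex:cyclic}
Let $K=3$, and let $B_k\in\{0,1\}$ be a nonconstant function of $X_k$. With indices modulo $3$, put
\[
W_k=(1-B_{k+1})B_{k+2}.
\]
This system is known as the Lugano process \citep{BW16,D25}; see also \citet{Wits71}. Let $V_k$ consist of $W_k$ and any function of $X^*_{-k}$.

To check separation, take two distinct completions of a record. If they have the same $(B_1,B_2,B_3)$, any block in which they differ separates them. If exactly one $B_k$ differs, block $k$ does. If exactly two differ, say $B_1$ and $B_2$, then block $1$ separates them when $B_3=0$, and block $2$ does when $B_3=1$. If all three differ, note that at most one $W_k$ equals $1$ at any point, so some $W_k$ is $0$ at both. On the fully missing record no $V_k$ is constant. Hence no variable can be imputed first, even if the order may depend on the data.

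For categorical variables, Theorem~\ref{th:sat} and Proposition~\ref{prop:pos} show that every positive $f$ is reproduced by a positive distribution satisfying
\begin{equation}\label{eq:cyc}
X_k\indep M_k\mid V_k,\qquad k=1,2,3 .
\end{equation}
The same is true for any other specified selection odds ratios.

With $V_k=(X^*_{-k},W_k)$, a solution of \eqref{eq:cyc} is explicit, and continuous variables are allowed. Let $f$ have a positive density, and let each $B_k$ take both values on sets of positive measure. At $V_k=(o_{-k},w)$, take the kernel for a missing $X_k$ to be proportional, as a function of $x_k$, to the density of $(X_k^*,X_{-k}^*,W_k)$ at $(x_k,o_{-k},w)$ under \eqref{eq:product}. This density involves only kernels for records with fewer missing entries. Three passes therefore define all the kernels, and \eqref{eq:cyc} holds by Lemma~\ref{lem:law}(i).

For binary variables this last scheme has $|\cV_k|=12$ and $n=63$. Restricted to the fully missing record, $\cW$ has dimension $8$, while $\cW(e)$ has dimension at most $7$. Thus $\dim\cW=64$, and by Theorem~\ref{th:id}(b) selection odds alone generically do not identify the distribution of $X$. The product form \eqref{eq:product} acts here as an additional assumption that selects one distribution.
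\end{example}

\subsection{Orders That Depend on the Record}

\begin{example}\label{ex:orders}
Attach to every record an ordering of its missing variables. Let $V_k$ list $X^*_{-k}$ and the values of the missing variables that precede $k$ in the ordering attached to the record obtained from $X^*$ by setting its $k$th entry to $*$. Pattern-specific orderings also appear in the donor-based restrictions of \citet{CS19}.

Two completions of a record are separated by the first variable, in that record's ordering, at which they differ. If its missing variables have $L_1,\dots,L_s$ levels, in that order, the record and its cells contribute
\[
1+\sum_{i=1}^s(L_i-1)L_1\cdots L_{i-1}=L_1\cdots L_s
\]
to $n$. Therefore $n=|\cZ|$. By Remark~\ref{rem:full}, any hierarchical assumptions determine exactly one positive full-data distribution for each positive $f$.

With three variables we may, for instance, put $1$ before $2$, $2$ before $3$, and $3$ before $1$ in the records with two missing entries. The dependence graph then has a cycle through all the blocks, so no renumbering gives \eqref{eq:SR}. The model is nevertheless saturated and fully identified.
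\end{example}

\subsection{Non-Nested Conditioning in Sensitivity Analysis}

\begin{example}
Consider three binary items. Suppose an analyst can assess the selection odds for the third item only after accounting for nonresponse to the first, and so takes
\[
V_1=(X_2^*,X_3^*),\qquad V_2=(X_1,X_3^*),\qquad V_3=(X_1,M_1,X_2).
\]
The indicator $M_1$ is dropped and then returns, which \eqref{eq:SR} forbids. The graph is acyclic, so by Theorem~\ref{th:sat} any saturated assumptions fit the observed data exactly. However, $n=27+9+6+8=50$, whereas counting products by level as in Corollary~\ref{cor:coord} gives $\dim\cW=27+9+12+8=56$. By Theorem~\ref{th:id}(b), at almost every full-data distribution the observed data and all $23$ odds ratios leave the distribution of $X$ undetermined. A sensitivity analysis that imputes the items in turn and varies only these odds ratios would overlook this remaining uncertainty. Adding $M_1$ to $V_2$ raises $n$ to $56$ and restores identification.
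\end{example}

\section{Discussion}\label{s:disc}

Saturation and identification of blockwise models are governed by two different properties of the conditioning scheme. Separation decides whether regular assumptions can be combined freely. For a separating scheme, the equality $\dim\cW=n$ decides whether all hierarchical assumptions determine the distribution of the study variables. Both can be checked before any assumption is chosen or any data are seen.

The necessity statements concern schemes, and particular assumptions can do better than their scheme guarantees. The ICIN model uses $V_k=Z_{-k}$, which is not separating for $K\ge2$, yet it is NPS because its independence statements are compatible with each other \citep{SR17}. Likewise, Theorem~\ref{th:id}(b) is a generic statement and does not exclude identification at special values of the selection odds. For continuous variables, the distributions ruled out by Theorem~\ref{th:sat}(b) have an atom, and we have not characterized the schemes that work for absolutely continuous distributions only.

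Three further questions remain open here. Non-parametric assumptions for continuous variables need not be regular, and on cycles we have treated them only through the recursion of Example~\ref{ex:cyclic}. Theorem~\ref{th:id}(a) does not cover assumptions that fail to be hierarchical, such as nonmonotone MAR within a block of several variables. Finally, Theorem~\ref{th:id} is proved for categorical variables, and a version for general sample spaces would need a substitute for the dimension count.

\end{document}
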